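\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\def\qed{\hfill $\diamond$}
\def\bk{\mathbf{k}}
\allowdisplaybreaks

\begin{document}

\title{On the Cost of Memory in the Noise for Stabilization of a Scalar System over a Fixed-Rate Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar linear system with gain $|a|>1$ is controlled over a noiseless channel that carries one of $M>|a|$ symbols per step. We ask whether the marginal law of a stationary driving noise decides if the $p$th moment of the state can be kept bounded. It does not. Let $s=\log|a|/\log M$, and let $\Psi(r)$ grow like $r(\log r\,\log\log r)^s$. For a marginal with a regular tail, all stationary noises with that marginal can be stabilized if and only if $E[\Psi(|W_0|)^p]<\infty$, whereas for independent noise the iterated logarithm is absent. Sufficiency needs no regularity, and one policy works under arbitrary dependence. For regular marginals without atoms, necessity already holds among geometrically ergodic Markov chains. We also show that one policy keeps the state within $O(\Psi(r))$ under all disturbances of unknown amplitude $r\ge1$, and that no policy achieves $o(\Psi(r))$.
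\end{abstract}

\section{Introduction}

Let $\{W_t,\ t\in\mathbb{Z}_+\}$ be a real stationary process with marginal law $\nu$, driving the system
\begin{equation}\label{plant}
X_{t+1}=aX_t+U_t+W_t,\qquad X_0=0,\qquad |a|>1 .
\end{equation}
At time $t$ an encoder selects one of $M$ symbols, $q_t$, as a Borel function of $X_{[0,t]}=(X_0,\dots,X_t)$. A controller then selects $U_t$ as a function of $q_{[0,t]}$. The two rules form a \emph{policy}. We impose the usual data-rate condition $M>|a|$ throughout. For $p>0$, the noise is \emph{$p$-stabilizable} if some policy, which may depend on the whole law of the noise, gives
\begin{equation}\label{goal}
\sup_{t\ge0}E[|X_t|^p]<\infty .
\end{equation}
Our question is the following. If the i.i.d.\ noise with marginal $\nu$ is $p$-stabilizable, is the same true of every stationary noise with marginal $\nu$? If not, how much more must be asked of $\nu$?

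The question is suggested by Y\"uksel \cite{Yuksel}, who studies which stability properties of a recursion survive when its input is only stationary. Two of the three applications in that paper, $\Delta$-modulation and the Goodman--Gersho quantizer, are treated for stationary inputs. For the first of them, the stability hypothesis on an ergodic input involves only the marginal. The third application is the system (\ref{plant}), and there the noise is i.i.d.\ with a moment of order $2+\zeta$. One might expect memory to be harmless here as well, since among stationary sources with a given marginal the independent one is the hardest to compress.

Earlier stabilization results leave a margin in the moment assumption, and the effect of memory lies inside this margin. Nair and Evans \cite{NairEvans} obtained mean-square stability from $2+\zeta$ moments with time-varying alphabets. Fixed alphabets were treated in \cite{Yuksel2010,YukselMeyn}, using adaptive quantizers of the kind introduced in \cite{GoodmanGersho,BrockettLiberzon}. The closest result is due to Kostina, Peres, Ranade and Sellke \cite{KPRS}. They obtain (\ref{goal}) for every $M>|a|$ when the noise is independent and has a moment of some order larger than $p$, and they extend this to dependent Gaussian noise. For deterministic disturbances, a linear gain from disturbance to state is impossible at a finite rate \cite{Martins}, while nonlinear gains are attainable \cite{LiberzonNesic,SharonLiberzon}. To our knowledge, neither the effect of dependence on (\ref{goal}) nor the best growth rate of such a gain has been determined.

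Put $s=\log|a|/\log M\in(0,1)$ and $\Lambda(r)=\log(3+r)$, and define
\begin{equation}\label{Psi}
\Psi_0(r)=r\,\Lambda(r)^s,\qquad \Psi(r)=r\,\big[\Lambda(r)\,\Lambda(\Lambda(r))\big]^s .
\end{equation}
The condition that governs stationary noise turns out to be
\begin{equation}\label{cond}
\int\Psi(|x|)^p\,\nu(dx)<\infty .
\end{equation}
We prove the following. Here ``regular'' refers to Assumption \ref{regular}, which covers all power tails with iterated logarithmic corrections.
\begin{itemize}
\item[(i)] One policy, depending only on $a$ and $M$, achieves (\ref{goal}) for every identically distributed noise that satisfies (\ref{cond}), whatever its dependence (Theorem \ref{upper}).
\item[(ii)] If $\nu$ is regular and (\ref{cond}) fails, then some stationary ergodic noise with marginal $\nu$ defeats every policy. If $\nu$ has no atoms, this noise can be a geometrically ergodic Markov chain (Theorem \ref{lower}).
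\item[(iii)] For i.i.d.\ noise with a regular marginal, the criterion is (\ref{cond}) with $\Psi_0$ in place of $\Psi$. The answer to our first question is therefore negative (Theorem \ref{iid} and Corollary \ref{gap}).
\item[(iv)] Under deterministic disturbances of unknown amplitude $r\to\infty$, the state can be kept within $O(\Psi(r))$, but not within $o(\Psi(r))$ (Theorem \ref{gain}).
\end{itemize}
For example, take $a=2$, two bits per step, $p=2$ and a regular marginal. Independent noise requires $W^2\log|W|$ to be integrable at infinity. The class of all stationary noises requires the same of $W^2\log|W|\log\log|W|$.

The mechanism can be described informally. After a shock of size about $2^k$, the controller cannot act usefully until it knows $k$. Naming $k$ takes about $\log_Mk$ steps, during which the state grows by the factor $k^s$. This accounts for $\Psi_0$. With dependent noise, a larger shock may typically arrive just after a smaller one, so the encoder must be able to begin a new description at any moment. Only about $M^n/n$ descriptions of length $n$ are then available, and the factor becomes $(k\log k)^s$. The upper bound uses a dictionary whose words can be interrupted. The lower bound is an entropy inequality, obtained by decoding a cascade of increasing shocks backwards in time.

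Section \ref{secUpper} constructs the policy and Section \ref{secLower} constructs the noise. Section \ref{secApp} contains the comparison with independent noise and the deterministic result. Two standard facts are recalled in the Appendix. Constants $c,C\in(0,\infty)$ may change from line to line, and $\asymp$ denotes equality up to such constants.

\section{Stabilization under arbitrary dependence}\label{secUpper}

The policy is a zoom quantizer whose range can be reset by an announcement. As in \cite{KPRS}, it codes over several time steps and zooms out quickly. Constants in this section depend only on $a$, $M$ and, where it appears, $p$.

\subsection{A zoom quantizer with announcements}\label{secScheme}

Since $M>|a|$, we can fix an even $L$ such that $\alpha=a^L$, $N=M^L$ and $K=\lceil4\alpha\rceil$ satisfy
\[
\alpha\ge256,\qquad N\ge100(K+3).
\]
Note that $\alpha=N^s$. We regard each block of $L$ symbols as one \emph{letter} from an alphabet of size $N$, and apply a control only at the last step of a block. With $x_i=X_{iL}$, $u_i=U_{iL+L-1}$ and $w_i=\sum_{l=0}^{L-1}a^{L-1-l}W_{iL+l}$,
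\begin{equation}\label{block}
x_{i+1}=\alpha x_i+u_i+w_i .
\end{equation}
Letter number $i$ may depend on $x_{[0,i]}$, and hence on $w_{[0,i-1]}$. The control $u_i$ may depend on letters $0,\dots,i$. We designate $K+1$ \emph{data letters} and two further letters $*$ and $\#$. The remaining letters are \emph{end letters}.

\emph{The zoom step.} Let $x$ be the state and $\Delta\ge1$ a range. Divide $[-\Delta,\Delta]$ into $K$ equal cells. If $|x|\le\Delta$, the data letter names the cell of $x$. The control $u$ is then $-\alpha$ times the midpoint of that cell, so that $|\alpha x+u|\le\Delta/4$, and the next range is $\max(\Delta/2,1)$. If $|x|>\Delta$, the remaining data letter signals overflow. The control is then $0$ and the next range is $4\alpha^2\Delta$.

\emph{The dictionary.} A \emph{dictionary} is a set of words, each of which begins with $\#$ and ends with $\#z$ for some end letter $z$. Let $n_*$ be the shortest length and $D_n$ the number of words of length $n$. We require
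\begin{equation}\label{rich}
D_{n-1}\ge2Nn\qquad\text{for all }n>n_* .
\end{equation}
List the words as $c_1,c_2,\dots$, with lengths $\lambda_1\le\lambda_2\le\cdots$. By (\ref{rich}),
\begin{equation}\label{sep}
\lambda_{k'}\le\lambda_k-2\quad\Longrightarrow\quad k-k'\ge2N\lambda_k .
\end{equation}
For $y\ge0$, let $\kappa(y)$ be the least $k\ge1$ with $2^k\ge9\alpha y$, and put $\lambda(y)=\lambda_{\kappa(y)}$. A \emph{parser} is a rule that, on receipt of an end letter, may report an index $k$ as a function of the letters received so far.

\emph{The controller.} It has a register, which is either off or holds a range, initially $1$. On a data letter it performs its part of the zoom step with the range in the register; if the register is off, it stays off and the control is $0$. On any other letter the control is $0$. The register is then set to $2^k\alpha^{\lambda_k}$ if the parser reports $k$, and is switched off otherwise.

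\emph{The encoder.} It keeps a range $\Delta_i$, with $\Delta_0=1$, and starts in \emph{tracking mode}. In this mode it performs its part of the zoom step for $(x_i,\Delta_i)$. Whatever the mode, call $w_i$ an \emph{alarm} if
\begin{equation}\label{alarm}
|w_i|>\tfrac14V_i,\qquad V_i:=\max(|x_i|,\Delta_i).
\end{equation}
If $w_{\tau-1}$ is an alarm, then at time $\tau$ the encoder abandons what it was doing. It chooses a \emph{delay} $\ell\ge0$, by a rule to be specified, and puts
\begin{equation}\label{announce}
y=\alpha^\ell|w_{\tau-1}|,\qquad k=\kappa(y),\qquad\tau'=\tau+\ell,\qquad\sigma=\tau'+\lambda_k .
\end{equation}
Unless another alarm intervenes, it sends the \emph{announcement} $*^\ell c_k$ at times $\tau,\dots,\sigma-1$, sets
\[
\Delta_j=2^k\alpha^{j-\tau'}\qquad(\tau\le j\le\sigma),
\]
and resumes tracking at time $\sigma$. At an alarm we have $\Delta_\tau\ge9\alpha|w_{\tau-1}|>\Delta_{\tau-1}$. Hence, whatever the parser does,
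\begin{equation}\label{halve}
\Delta_{i+1}\ge\max(\Delta_i/2,\,1)\qquad\text{for all }i .
\end{equation}

The parser is allowed to make mistakes, provided that they are underestimates.

\begin{assumption}\label{parser}
For every noise sequence, the parser reports $k$ at the last letter of each completed announcement $*^\ell c_k$. At any other letter of an announcement $*^\ell c_k$, completed or not, it reports nothing or an index $k'$ with $\lambda_{k'}\le\lambda_k-2$.
\end{assumption}

\subsection{A sample path bound}

For $y\ge0$ and $d\in\mathbb{Z}$, let
\[
G(y,d)=y\,\alpha^{\lambda(y)}\,2^{-|d-\lambda(y)|}.
\]
Since $\lambda(\cdot)$ is non-decreasing and $\alpha\ge2$, for $v\ge1$ we have
\begin{equation}\label{Gprop}
G(vy,d)\ge vG(y,d),\qquad G(y,d')\ge2^{-|d-d'|}G(y,d),\qquad\sum_{d\in\mathbb{Z}}G(y,d)^p\le C\big(y\alpha^{\lambda(y)}\big)^p .
\end{equation}

\begin{lemma}\label{envelope}
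Let Assumption \ref{parser} hold. Put $y_j=\alpha^{2\ell}|w_j|$ if $w_j$ is an alarm answered with delay $\ell$, and $y_j=|w_j|$ otherwise. Then for every noise sequence and every $i\ge1$,
\[
V_i\le1+C\max_{0\le j<i}G(y_j,i-j).
\]
\end{lemma}

\textbf{Proof.}
(i) \emph{Size of the controls.} By Assumption \ref{parser}, the register equals $\Delta_j$ whenever the encoder is tracking, and then $|u_j|\le\alpha\Delta_j$. The first $\ell+1$ letters of an announcement $*^\ell c_k$ produce no control and switch the register off. A later nonzero control during the announcement must follow a report $k'$ with $\lambda_{k'}\le\lambda_k-2$. By (\ref{sep}) and $4\alpha^3\le4^N$, such a control satisfies
\begin{equation}\label{false}
|u_j|\le\alpha\cdot2^{k'}\alpha^{\lambda_{k'}}(4\alpha^2)^{\lambda_k}\le2^{k'}(4\alpha^3)^{\lambda_k}\le2^k\le\Delta_j .
\end{equation}
Thus $|u_j|\le\alpha\Delta_j$ at all times. If $w_{\tau-1}$ is an alarm, it follows that
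\begin{equation}\label{start}
|x_\tau|\le2\alpha V_{\tau-1}+|w_{\tau-1}|\le9\alpha|w_{\tau-1}|\le\Delta_\tau .
\end{equation}
If the encoder is tracking, $|x_j|\le\Delta_j$, and $w_j$ is not an alarm, then
\begin{equation}\label{stay}
|x_{j+1}|\le\Delta_j/4+\Delta_j/4\le\Delta_{j+1}.
\end{equation}
In particular, $V_i=1$ if none of $w_0,\dots,w_{i-1}$ is an alarm. Otherwise let $w_{\tau-1}$ be the last alarm among them, and use the notation (\ref{announce}). Since $y>1/4$, we have $y\le2^k\le18\alpha y$.

(ii) \emph{The announcement.} Let $\rho_j=V_j/\Delta_j$, so that $\rho_\tau=1$ by (\ref{start}). For $\tau\le j<\min(i,\sigma)$, we have $|u_j|\le\Delta_j$ and $|w_j|\le\rho_j\Delta_j/4$, and so
\begin{equation}\label{rho}
\rho_{j+1}\le\rho_j+\frac{|u_j|+|w_j|}{\Delta_{j+1}}\le2\rho_j .
\end{equation}
Let $J$ be the largest integer with $1\le J\le\min(i,\sigma)-\tau'$ and $|w_{\tau'+J-1}|>2^{-J}\Delta_{\tau'+J}$. Put $J=0$ if there is none. Up to time $\tau'+J$ we use the doubling bound in (\ref{rho}). At a later step $j+1=\tau'+J'$, the fraction in (\ref{rho}) is at most $\alpha^{-J'}+2^{-J'}$, by (\ref{false}) and the choice of $J$. Therefore
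\[
\rho_j\le\rho:=3\cdot2^{\ell+J}\qquad\text{for }\tau\le j\le\min(i,\sigma).
\]

(iii) \emph{The return to tracking.} We claim that
\begin{equation}\label{cycle}
V_i\le1+(2\alpha\rho)^3\,2^k\alpha^{\lambda_k}\,2^{-|i-\sigma|}\le1+C\,8^{\ell+J}G(y,i-\tau').
\end{equation}
The second inequality follows from $2^k\le18\alpha y$. For $i\le\sigma$, the first follows from $V_i\le\rho\Delta_i$. Let $i>\sigma$. By (\ref{stay}), the steps $\sigma,\dots,i-1$ consist of $r\ge0$ overflow steps followed by steps without overflow. An overflow step without an alarm multiplies $|x|$ by at most $2\alpha$ and multiplies $\Delta$ by $(2\alpha)^2$. It therefore divides $|x|/\Delta$ by at least $2\alpha$. Hence $(2\alpha)^r\le2\alpha\rho$ and $V_{\sigma+r}\le(2\alpha\rho)^2\Delta_\sigma$. In each remaining step $V$ is halved, until it reaches $1$. Since $2^r\le2\alpha\rho$, the claim follows.

(iv) \emph{Charging one noise term.} If $J\le\ell$, then $y_{\tau-1}=\alpha^\ell y\ge128^\ell y$, and (\ref{Gprop}) gives
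\[
8^{\ell+J}G(y,i-\tau')\le2\cdot128^\ell\,G(y,i-\tau+1)\le2\,G(y_{\tau-1},i-\tau+1).
\]
If $J>\ell$, put $j=\tau'+J-1<i$. Then $y_j>(\alpha/2)^J2^k\ge128^Jy$, and (\ref{Gprop}) gives
\[
8^{\ell+J}G(y,i-\tau')\le128^J\,G(y,i-j)\le G(y_j,i-j).
\]
In both cases (\ref{cycle}) yields the result. \qed

\subsection{A dictionary that can be interrupted}

We now satisfy Assumption \ref{parser} with no delay. The words below are a variable-length form of Gilbert's prefix-synchronized codes \cite{Gilbert}, in which a marker opens each word and is excluded from its interior. Our words may contain shorter dictionary words. The slow decay (\ref{halve}) of the range is what rules out the appearance of longer ones.

\begin{lemma}\label{dictionary}
There are a dictionary and a parser such that Assumption \ref{parser} holds with $\ell=0$ at every alarm, and $y\alpha^{\lambda(y)}\le C\Psi(y)$ for all $y\ge0$.
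\end{lemma}

\textbf{Proof.}
Let $h(n)=\lceil\log_Nn\rceil+3$, so that
\begin{equation}\label{hn}
N^{h(n)-4}<n\le N^{h(n)-3}.
\end{equation}
For $n\ge n_*$, the words of length $n$ are
\[
\#\,*^{h(n)}\,\#\;v\;\#\,z ,
\]
where $z$ is an end letter and $v$ is any word of length $n-h(n)-4$ without $h(n)-1$ consecutive stars. We call $\#*^{h(n)}\#$ the marker. The restriction excludes at most a fraction $nN^{1-h(n)}\le1/2$ of the words $v$. Thus $D_n\ge N^{n-8}/(2n)$, and (\ref{rich}) holds for large $n_*$.

If $\lambda_k>n_*$ then $k\ge D_{\lambda_k-1}$. So $N^{\lambda_k}\le Ck\lambda_k$ for all $k$, which gives first $\lambda_k\le C\Lambda(k)$ and then $N^{\lambda_k}\le Ck\Lambda(k)$. Since $\alpha=N^s$ and $\kappa(y)\le C\Lambda(y)$, we obtain $y\alpha^{\lambda(y)}\le C\Psi(y)$.

The parser reports the index of the longest dictionary word that is a suffix of the received string, if there is one. Consider an announcement of $c_k$ begun at time $\tau$. We claim that a dictionary word that ends within this announcement cannot begin before $\tau$.

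Suppose that such a word $c'$, of length $n'$, does begin before $\tau$. It ends with an end letter, and markers contain none. So $c'$ contains the whole marker of $c_k$, in a position other than the initial one. By the restriction on $v$,
\[
h(\lambda_k)\le h(n')-2 .
\]
Stars are sent only in announcements, and each announcement begins with $\#$. The $h(n')$ stars in the marker of $c'$ therefore lie in a single announcement, say of $c_{k_1}$, begun at a time $\tau_1<\tau$. No run of stars in $c_{k_1}$ is longer than $h(\lambda_{k_1})$, so
\[
h(n')\le h(\lambda_{k_1}).
\]
By (\ref{hn}), these two inequalities imply $\lambda_k<\lambda_{k_1}/N$ and $n'<N\lambda_{k_1}$. The first of these and (\ref{sep}) give $k_1-k\ge2N\lambda_{k_1}$. On the other hand, $\Delta_{\tau_1}=2^{k_1}$ and $\Delta_\tau=2^k$, so (\ref{halve}) gives
\[
k_1-k\le\tau-\tau_1\le\lambda_{k_1}+n'<(N+1)\lambda_{k_1}.
\]
This contradiction proves the claim.

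Every word reported during the announcement is thus a subword of $c_k$. At the last letter the longest one is $c_k$ itself. The letter before the last is $\#$, so any earlier report has length at most $\lambda_k-2$. \qed

\subsection{Moment stability}

\begin{theorem}\label{upper}
Let $M>|a|>1$. There is a policy, depending only on $a$ and $M$, with the following properties for every $p>0$.
\begin{itemize}
\item[(i)] If the $W_t$ are identically distributed, with arbitrary dependence, then
\[
\sup_{t\ge0}E[|X_t|^p]\le C\big(1+E[\Psi(|W_0|)^p]\big).
\]
\item[(ii)] For every real sequence $\{W_t\}$ and every $T\ge1$,
\[
|X_T|\le C\Big(1+\max_{t<T}\Psi(|W_t|)\Big),\qquad\sum_{t=1}^{T}|X_t|^p\le C\sum_{t=0}^{T-1}\big(1+\Psi(|W_t|)^p\big).
\]
\end{itemize}
\end{theorem}

\textbf{Proof.}
Use the dictionary and parser of Lemma \ref{dictionary}. Then $y_j=|w_j|\le L\alpha\max_{0\le l<L}|W_{jL+l}|$. As $G$ is non-decreasing in its first argument, Lemma \ref{envelope} gives
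\begin{equation}\label{path}
|x_i|\le1+C\max_{j<i}\ \max_{0\le l<L}G\big(L\alpha|W_{jL+l}|,\,i-j\big).
\end{equation}
By (\ref{Gprop}) and Lemma \ref{dictionary},
\begin{equation}\label{sumG}
\sum_{d\in\mathbb{Z}}G(L\alpha r,d)^p\le C\Psi(r)^p\qquad(r\ge0).
\end{equation}
Raise (\ref{path}) to the power $p$ and replace the maxima by sums. For identically distributed noise this gives
\[
E[|x_i|^p]\le C+C\sum_{d\ge1}E\big[G(L\alpha|W_0|,d)^p\big]\le C+C\,E[\Psi(|W_0|)^p].
\]
Summing over $i$ instead of taking expectations gives the second bound of (ii) along multiples of $L$. The first bound of (ii) at these times is immediate from (\ref{path}) and (\ref{sumG}). The remaining times are covered by $|X_{iL+l}|\le\alpha|x_i|+\alpha\sum_{l'<l}|W_{iL+l'}|$ for $0\le l<L$, since $\Psi(r)\ge r$. \qed

\medskip
For stationary ergodic noise satisfying (\ref{cond}), part (ii) and the ergodic theorem also bound the sample path averages of $|X_t|^p$ almost surely.

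\section{Instability under stationary noise}\label{secLower}

In this section time is again that of (\ref{plant}). We write $A_k=\{x:2^k\le|x|<2^{k+1}\}$.

\subsection{Cascades of shocks}

Fix $B\ge1$ and an integer $n_0\ge10$. For $n\ge n_0$, let
\[
I_n=\{M^{2n},\dots,2M^{2n}-1\},\qquad g_n=2n+\lfloor\log_Mn\rfloor-10 .
\]
Then $g_n$ is increasing and $n\le g_n\le3n$. A \emph{cascade} is a sequence of levels $\bk=(k_1,\dots,k_r)$, $r\ge1$, with $k_i\in I_{n_i}$ and $n_0\le n_1<\dots<n_r$. Its \emph{rank} is $n_r$. Its shock times are $t_1=0$ and $t_{i+1}=t_i+g_{n_i}$ for $i<r$, and its \emph{deadline} is $\theta(\bk)=t_r+g_{n_r}\le3n_r^2$.

The cascade occupies the times $0\le t<\theta(\bk)+n_r$. We give such a time the \emph{label} $(k_1,\dots,k_i;\,t-t_i)$, where $i\le r$ is the last index with $t_i\le t$. A \emph{filling} assigns a real number to every possible label $(k_1,\dots,k_i;j)$. This number must lie in $A_{k_i}$ if $j=0$, and in $[-B,B]$ if $j\ge1$.

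Fix a policy, an initial state $X_0=x$ and a filling. To \emph{run} $\bk$ is to let $W_t$ be the number assigned to the label of $t$. In this run, a time $t\ge\theta(\bk)$ is \emph{bad} if
\[
|X_t|>\tfrac14\,|a|^{t-1-t_r}\,2^{k_r}.
\]
For $k\in I_n$ we have $|a|^{g_n}=M^{sg_n}\asymp(nM^{2n})^s\asymp(k\log k)^s$. Hence, with $c$ depending only on $a$ and $M$,
\begin{equation}\label{badsize}
|X_t|\ge c\,\Psi(2^{k_r})\qquad\text{at every bad time.}
\end{equation}
The \emph{lateness} $e(\bk)$ is the largest $e\in\{0,\dots,n_r\}$ such that the $e$ times $\theta(\bk),\dots,\theta(\bk)+e-1$ are all bad.

We weight the cascades as follows. Independently for each $n\ge n_0$, select a uniformly distributed element of $I_n$ with probability $1/n$, and select nothing otherwise. Let $Q(\bk)$ be the probability that the sequence of selected levels begins with $\bk$. Put
\[
\varepsilon_n=\sum_{\bk\text{ of rank }n}Q(\bk)\,e(\bk).
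\]
The cascades of rank $n$ have total weight $1/n$. The next lemma thus says that every policy is late on average.

\begin{lemma}\label{cascade}
For every sufficiently large $n_0$ there is $C=C(a,M,B,n_0)$ such that, for every policy, initial state and filling,
\[
\sum_{n=n_0}^m\varepsilon_n\ \ge\ \sum_{n=n_0}^m\frac1n-C\qquad\text{for all }m\ge n_0 .
\]
\end{lemma}

\textbf{Proof.}
(i) \emph{A time that is not bad reveals the last level.} Run $\bk$, and write $\theta=\theta(\bk)$ and $e=e(\bk)$. The quantity $Z_t=a^tx+\sum_{j<t}a^{t-1-j}U_j$ is a function of $q_{[0,t-1]}$. For $\theta\le t<\theta+n_r$,
\[
X_t=Z_t+a^{t-1-t_r}(W_{t_r}+R_t),\qquad R_t=\sum_{j<t,\ j\ne t_r}a^{t_r-j}W_j .
\]
Every earlier level satisfies $k_i+1\le2M^{2n_r-2}\le k_r/2$. Also $t_r\le3n_r^2$ and $k_r\ge4^{n_r}$. Therefore, if $n_0$ is large,
\[
|R_t|\le\frac{|a|^{3n_r^2+1}}{|a|-1}\max\big(B,2^{k_r/2}\big)\le\tfrac14\,2^{k_r}.
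\]
If $e<n_r$, then the time $\theta+e$ is not bad, and so
\begin{equation}\label{reveal}
\frac12\le\frac{|Z_{\theta+e}|}{|a|^{e-1}\,|a|^{g_{n_r}}2^{k_r}}\le\frac52 .
\end{equation}
The number $|a|^{g_n}2^k$, $k\in I_n$, at least doubles from each element of $\bigcup_nI_n$ to the next. Given $e$ and $Z_{\theta+e}$, the relation (\ref{reveal}) therefore leaves at most three candidates for $k_r$.

(ii) \emph{Decoding backwards.} We attach to $\bk$ a self-delimiting $M$-ary word $\omega(\bk)$. It begins with $e$ in unary, using $e+1$ symbols, and one symbol that tells whether $e=n_r$. If $e=n_r$, then $2e$ further symbols name $k_r\in I_e$. If $e<n_r$, there follow the $e$ symbols $q_\theta,\dots,q_{\theta+e-1}$ of the run, and two symbols that choose among the three candidates. In both cases $\omega(\bk)$ has length at most $3e+4$, and $k_r$ can be computed from $q_{[0,\theta-1]}$ and $\omega(\bk)$.

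Once $k_r$ is known, so is $t_r=\theta-g_{n_r}$. If $t_r=0$, then $r=1$. Otherwise $t_r$ is the deadline of $(k_1,\dots,k_{r-1})$. That cascade has the same labels as $\bk$ before time $t_r$, so its run produces the same symbols $q_{[0,t_r-1]}$. The decoding can therefore be repeated. It follows that, on the cascades with a given deadline $\theta$, the map
\begin{equation}\label{code}
\bk\ \longmapsto\ q_{[0,\theta-1]}\ \omega(k_1,\dots,k_r)\ \omega(k_1,\dots,k_{r-1})\cdots\omega(k_1)
\end{equation}
is a prefix code.

(iii) \emph{Counting.} Let $\mathbf{K}$ be the random sequence of levels selected from $I_{n_0},\dots,I_m$, and let $\Theta$ be its deadline. The empty sequence has deadline $0$ and the empty codeword. Put
\[
S=\sum_{n=n_0}^m\frac1n,\qquad\Sigma=\sum_{n=n_0}^m\frac{2n+\log_Mn}{n},
\]
and let $H$ denote entropy in base $M$. By independence of the selections, $H(\mathbf{K})\ge\Sigma$. Moreover $E[\Theta]=\sum_{n=n_0}^m g_n/n\le\Sigma-10S$. Since $0\le\Theta\le3m^2$,
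\[
H(\Theta)\le\log_2(4m^2)\le2+3\log m\le3S+C .
\]
The word $\omega(\bk)$ is part of the codeword of $\mathbf{K}$ with probability $Q(\bk)$, for each $\bk$ of rank at most $m$. So the expected length of that codeword is at most $E[\Theta]+3\sum_{n=n_0}^m\varepsilon_n+4S$. Applying Theorem \ref{kraft} conditionally on $\Theta$, we find
\[
\Sigma\le H(\Theta)+H(\mathbf{K}\mid\Theta)\le(3S+C)+(\Sigma-10S)+3\sum_{n=n_0}^m\varepsilon_n+4S .
\]
This rearranges to the assertion. \qed

\begin{remark}
The count above is modelled on the theorem of Chen, Fox and Lyndon \cite{CFL}: every word factors uniquely into a monotone sequence of Lyndon words, and there are about $M^n/n$ Lyndon words of length $n$. Kraft's inequality for single shocks would give the wrong answer. Since $\sum_k1/(k\log k)=\infty$, no prefix code for the levels has the lengths attained in Lemma \ref{dictionary}.
\end{remark}

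\subsection{A stationary noise with a prescribed marginal}

The converse needs the tail of $\nu$ not to oscillate too much.

\begin{assumption}\label{regular}
For all $\beta,\gamma\in\mathbb{R}$, the sequence $2^{pk}k^\beta(\log k)^\gamma\nu(A_k)$ is, for large $k$, within constant factors of a monotone sequence.
\end{assumption}

This holds for every $p$ if $\nu(|x|>r)\sim c\,r^{-\beta_0}(\log r)^{-\beta_1}(\log\log r)^{-\beta_2}\cdots$, with $\beta_0>0$ and finitely many factors.

\begin{theorem}\label{lower}
Let $M>|a|>1$ and $p>0$. Suppose that $\nu$ satisfies Assumption \ref{regular} and that $\int\Psi(|x|)^p\nu(dx)=\infty$. Then there is a stationary ergodic noise with marginal $\nu$ such that, under every policy,
\[
\lim_{T\to\infty}\frac1T\sum_{t=1}^TE[|X_t|^p]=\infty .
\]
If $\nu$ has no atoms, the noise can be taken to be a geometrically ergodic Markov chain. If $\nu$ is moreover symmetric with a finite mean, this chain can be taken to be a martingale difference sequence.
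\end{theorem}

\textbf{Proof.}
(i) \emph{The tail.} Let $v_k=k\log k\;\Psi(2^k)^p\,\nu(A_k)$. By hypothesis $\sum_kv_k/(k\log k)=\infty$. By Assumption \ref{regular}, there is a positive non-increasing sequence $\eta_k$ with $\eta_k\le v_k$ for large $k$ and $\sum_k\eta_k/(k\log k)=\infty$. (If the comparable monotone sequence is non-decreasing, take $\eta_k$ constant.) Put $\beta_n=\eta_{2M^{2n}}$. The terms with $2M^{2n}\le k<2M^{2n+2}$ contribute at most $C\beta_n/n$ to the last series. Hence
\begin{equation}\label{beta}
\sum_n\frac{\beta_n}{n}=\infty,\qquad\nu(A_k)\ge\frac{c\,\beta_n}{nM^{2n}\,\Psi(2^k)^p}\quad(k\in I_n,\ n\ge n_0),
\end{equation}
once $n_0$ is large. Choose $B\ge1$ with $\nu([-B,B])>0$. Enlarge $n_0$ so that Lemma \ref{cascade} applies and $2^{M^{2n_0}}>B$.

(ii) \emph{A Markov chain of labels.} For a cascade $\bk$ of rank $n$ with last level $k$, put
\[
\pi(\bk)=\delta\,\beta_n\,Q(\bk)\,\Psi(2^k)^{-p},
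\]
where $\delta>0$ will be small. The cascades of rank $n$ have total $\pi$-weight at most $\delta\beta_{n_0}2^{-p4^n}$, and each occupies at most $4n^2$ times. In particular $\sum_\bk\pi(\bk)<1$ for small $\delta$.

A \emph{cycle} starts with an idle label $o$. With probability $\pi(\bk)$ it continues with the labels of $\bk$, and with the remaining probability it ends at once. Concatenate independent cycles. A label determines all earlier labels of its cycle, so the result is an irreducible Markov chain on a countable set. It is aperiodic, since $o$ can follow $o$, and the cycle length has exponential moments. By Theorem \ref{kendall}, the chain is geometrically ergodic. Let $\{Y_t\}$ be its stationary version, with marginal $\mu$. No cycle repeats a label, so $\mu(y)$ is at most the probability that a cycle contains $y$.

(iii) \emph{Matching the marginal.} Let $k\in I_n$. The cascades that end with $k$ have total $Q$-weight $1/(nM^{2n})$. For $n'>n$, those of rank $n'$ that contain $k$ have total $Q$-weight $1/(n'nM^{2n})$. So the labels of the form $(\dots,k;0)$ have total $\mu$-mass at most
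\[
\frac{\delta\beta_n}{nM^{2n}}\Big(\Psi(2^k)^{-p}+\sum_{n'>n}\Psi\big(2^{M^{2n'}}\big)^{-p}\Big)\le\frac{C\delta\beta_n}{nM^{2n}\,\Psi(2^k)^p},
\]
where we used $\Psi(2^{k+j})\ge2^j\Psi(2^k)$. By (\ref{beta}), for small $\delta$ this is at most $\nu(A_k)$, for all such $k$ simultaneously. The labels $(\dots;j)$ with $j\ge1$ have total mass at most $C\delta$, which is at most $\nu([-B,B])$ for small $\delta$.

Let $\nu_y$ be $\nu$ conditioned on $A_k$ when $y=(\dots,k;0)$, and $\nu$ conditioned on $[-B,B]$ when $y=(\dots;j)$ with $j\ge1$. By the preceding bounds, $\nu-\sum_{y\ne o}\mu(y)\nu_y$ is a non-negative measure of mass $\mu(o)$. Call it $\mu(o)\nu_o$. Given $\{Y_t\}$, draw the $W_t$ independently with laws $\nu_{Y_t}$. This noise is stationary and ergodic, and its marginal is $\nu$.

If $\nu$ has no atoms, the same bounds allow us instead to partition $\mathbb{R}$ into Borel sets $E_y$ with $\nu(E_y)=\mu(y)$, where each $E_y$, $y\neq o$, lies in the appropriate $A_k$ or in $[-B,B]$. Take $\nu_y=\nu(\,\cdot\mid E_y)$. Then $Y_t$ is a function of $W_t$, so $\{W_t\}$ is itself a geometrically ergodic Markov chain. If $\nu$ is also symmetric, the $E_y$ can be chosen symmetric. The conditional law of $W_t$ given its past is then symmetric, which gives the last assertion of the theorem.

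(iv) \emph{The cost.} Fix a policy and $m\ge n_0$. Condition on $(Y_j,W_j)_{j<t}$, on the event $Y_{t-1}=o$. The cascade $\bk$ starts at time $t$ with probability $\pi(\bk)$. We may generate its noise by first drawing a value from $\nu_y$ for every label $y\ne o$, independently of each other and of the choice of cascade. These values form a filling, on which we also condition. With the past fixed, the rules used from time $t$ onwards form a policy with initial state $X_t$, so Lemma \ref{cascade} applies.

Consider the sum of $|X_j|^p$ over the times occupied by the cascade starting at $t$, counted only if there is such a cascade and its rank is at most $m$. By (\ref{badsize}), its conditional expectation is at least
\[
c\sum_{\bk\text{ of rank}\le m}\pi(\bk)\,e(\bk)\,\Psi(2^{k_r})^p
=c\,\delta\sum_{n=n_0}^m\beta_n\varepsilon_n
\ge c\,\delta\Big(\sum_{n=n_0}^m\frac{\beta_n}{n}-C\beta_{n_0}\Big)=:b_m .
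\]
The inequality follows by summation by parts, since $\beta_n$ is non-increasing and the partial sums of $\varepsilon_n-1/n$ are at least $-C$. The number $b_m$ does not depend on what we conditioned on. Distinct cascades occupy disjoint sets of times, and those of rank at most $m$ occupy at most $4m^2$ times. Summing over $1\le t\le T-4m^2$ gives
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^TE[|X_t|^p]\ge\mu(o)\,b_m .
\]
By (\ref{beta}), $b_m\to\infty$. \qed

\medskip
Theorems \ref{upper} and \ref{lower} together give the characterization.

\begin{corollary}\label{iff}
Let $M>|a|>1$ and $p>0$, and let $\nu$ satisfy Assumption \ref{regular}. Every stationary noise with marginal $\nu$ is $p$-stabilizable if and only if (\ref{cond}) holds. In that case a single policy stabilizes them all.
\end{corollary}

\section{Applications}\label{secApp}

\subsection{Comparison with independent noise}

To attribute the iterated logarithm to memory, we need the threshold for independent noise. There the encoder can afford to clear the channel before each announcement, because the time this takes is independent of the new shock.

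\begin{theorem}\label{iid}
Let $M>|a|>1$ and $p>0$, and let the noise be i.i.d.\ with marginal $\nu$. If $\int\Psi_0(|x|)^p\nu(dx)<\infty$, the noise is $p$-stabilizable. If the integral is infinite and Assumption \ref{regular} holds, then $E[|X_t|^p]\to\infty$ under every policy.
\end{theorem}

\textbf{Proof.}
\emph{Sufficiency.} We use the policy of Section \ref{secScheme} with a larger dictionary. Call the data letters and $*$ \emph{soft}. Call a word of length $m\ge1$ \emph{spent} if its last $\lceil m/2\rceil$ letters are soft. The dictionary consists of the words $\#v\#z$ of length at least $n_*$, with $z$ an end letter, that have no spent prefix. At most $N/100$ letters are soft, so the restriction excludes at most a fraction $\sum_{m\ge2}100^{-\lceil m/2\rceil}<1/2$ of the words $v$. Hence $N^{n-3}/2\le D_n\le N^n$ for $n\ge n_*$. Thus (\ref{rich}) holds for large $n_*$, and
\[
N^{\lambda_k}\asymp k,\qquad y\alpha^{\lambda(y)}\le C\Psi_0(y).
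\]
For real $r\ge1$ we have $\kappa(ry)\le2r\kappa(y)$. As $2\alpha\le N$, it follows that
\begin{equation}\label{Gscale}
G(ry,d)\le r\,(2\alpha)^{\lambda(ry)-\lambda(y)}G(y,d)\le Cr^2G(y,d).
\end{equation}

The parser appends each received letter to a buffer, initially empty, and empties the buffer whenever its content is spent. It reports $k$ when the content is $c_k$. At an alarm, the encoder takes for $\ell$ the number of stars needed to empty the buffer, with $\ell=0$ if it is already empty. While $c_k$ is being sent, the buffer holds exactly the part sent so far. The letter before the last is $\#$, so Assumption \ref{parser} holds.

Suppose that $w_j$ is an alarm with $\ell>0$. The buffer then holds a non-empty prefix of some announced word $c_{k_1}$, followed by soft letters only. It is emptied at the latest when its length reaches $2\lambda_{k_1}$. So $\ell\le2\lambda_{k_1}$, and $c_{k_1}$ was begun at most $2\lambda_{k_1}$ steps earlier, when the range was $2^{k_1}$. By (\ref{halve}), $k_1\le\log_2\Delta_j+2\lambda_{k_1}$, whence $k_1\le C\Lambda(\Delta_j)$. Since $\alpha^{2\ell}\le N^{4\lambda_{k_1}}\le Ck_1^4$, in all cases
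\[
y_j\le C\Lambda(\Delta_j)^4\,|w_j| .
\]
Now $\Delta_j\le V_j$, and $\Delta_j$ is independent of $w_j$. Lemma \ref{envelope}, (\ref{Gscale}) and (\ref{Gprop}) give
\begin{align*}
E[V_i^p]&\le C+C\sum_{j<i}E\big[\Lambda(\Delta_j)^{8p}\big]\,E\big[G(|w_0|,i-j)^p\big]\\
&\le C+C\,E[\Psi_0(|W_0|)^p]\ \max_{j<i}\big(E[V_j^p]\big)^{1/2}.
\end{align*}
As $V_0=1$, induction shows that $E[V_i^p]$ is bounded. Times within a block are handled as in Theorem \ref{upper}.

\emph{Necessity.} If $E[|W_0|^p]=\infty$, then $E[|X_t|^p]=\infty$ for all $t\ge1$ by independence. So assume $E[|W_0|^p]<\infty$. As in step (i) of the proof of Theorem \ref{lower}, there is a non-increasing sequence $\eta_k>0$ with $\sum_k\eta_k/k=\infty$ and $2^{pk}\nu(A_k)\ge\eta_kk^{-1-ps}$ for large $k$.

Fix $t$. For $n_0\le n\le t$, let $F_n$ be the event that
\[
|W_{t-j}|\le B|a|^{(n-j)/2}\quad(1\le j<n)\qquad\text{and}\qquad|W_{t-j}|<2^{M^j}\quad(n_0\le j<n).
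\]
By Markov's inequality, we can choose $B$ and then $n_0$, independently of $t$, so that $P(F_n)\ge1/2$ and $B\sum_{i\ge1}|a|^{-i/2}\le2^{M^{n_0}}/4$. The events $F_n\cap\{|W_{t-n}|\ge2^{M^n}\}$ are disjoint. Write
\[
a^{1-n}X_t=W_{t-n}+\sum_{j=1}^{n-1}a^{j-n}W_{t-j}+Z .
\]
Given $W_{[0,t-n-1]}$, the term $Z$ is a function of $q_{[t-n,t-1]}$ and has at most $M^n$ possible values. Each value satisfies $\frac12\le2^{-k}|Z|\le\frac52$ for at most three integers $k$. So for at least $M^n$ of the integers $k\in[M^n,5M^n)$, no possible value does. For these $k$, the event $F_n\cap\{W_{t-n}\in A_k\}$ forces $|X_t|>|a|^{n-1}2^k/4$. By independence, and since $|a|=M^s$,
\[
E[|X_t|^p]\ge c\sum_{n=n_0}^t|a|^{pn}\,M^n\,\eta_{5M^n}\,M^{-n(1+ps)}=c\sum_{n=n_0}^t\eta_{5M^n}.
\]
The last sum diverges by Cauchy condensation. \qed

\begin{corollary}\label{gap}
Let $M>|a|>1$ and $p>0$. Let $\nu$ have no atoms and satisfy
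\[
\nu(|x|>r)\sim r^{-p}(\log r)^{-1-ps}(\log\log r)^{-\gamma}\qquad(r\to\infty).
\]
The i.i.d.\ noise with marginal $\nu$ is $p$-stabilizable if and only if $\gamma>1$. All stationary noises with marginal $\nu$ are $p$-stabilizable if and only if $\gamma>1+ps$. For $1<\gamma\le1+ps$, the i.i.d.\ noise is $p$-stabilizable, while some geometrically ergodic stationary Markov chain with the same marginal is not.
\end{corollary}

\textbf{Proof.}
Here $2^{pk}\nu(A_k)\asymp k^{-1-ps}(\log k)^{-\gamma}$, so Assumption \ref{regular} holds. The integrals of $\Psi_0^p$ and $\Psi^p$ converge together with $\sum_kk^{-1}(\log k)^{-\gamma}$ and $\sum_kk^{-1}(\log k)^{ps-\gamma}$, respectively. Apply Theorems \ref{upper}, \ref{lower} and \ref{iid}. \qed

\medskip
For $p=2$, one may take $\nu$ symmetric with a bounded, everywhere positive density. The Markov chain can then be chosen uncorrelated, so that it shares both its marginal and its spectrum with a stabilizable noise.

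\subsection{Bounded disturbances of unknown amplitude}

If a bound on the disturbance is known, a fixed quantizer keeps the state within a multiple of that bound. If one policy must serve all bounds, its performance is measured by the gain
\[
\Gamma(r)=\sup\big\{|X_t|:\ t\ge0,\ |W_j|\le r\text{ for all }j\big\}.
\]
The following result concerns large $r$. Unlike \cite{LiberzonNesic,SharonLiberzon}, we do not require $\Gamma(r)\to0$ as $r\to0$.

\begin{theorem}\label{gain}
Let $M>|a|>1$. There are $c,C>0$, depending only on $a$ and $M$, such that the policy of Theorem \ref{upper} has $\Gamma(r)\le C\Psi(r)$ for all $r\ge1$, while every policy has
\[
\limsup_{r\to\infty}\frac{\Gamma(r)}{r\,(\log r\,\log\log r)^{s}}\ge c .
\]
\end{theorem}

\textbf{Proof.}
The upper bound is contained in Theorem \ref{upper}(ii). For the lower bound, apply Lemma \ref{cascade} with $x=0$ and $B=1$. Use the filling that assigns $2^k$ to each label $(\dots,k;0)$ and $0$ to all other labels. Then $\sum_n\varepsilon_n=\infty$, and each $\varepsilon_n$ is finite. So there are cascades of arbitrarily large rank with $e(\bk)\ge1$. The disturbance in such a run is bounded by $2^{k_r}$, and (\ref{badsize}) gives $\Gamma(2^{k_r})\ge c\Psi(2^{k_r})$. \qed

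\section{Conclusion}

For a scalar system controlled at a fixed rate, the marginal law of a stationary noise does not decide moment stabilizability. For regular tails, passing from independent to stationary noise multiplies the required moment function by exactly $(\log\log|W|)^{ps}$. For marginals without atoms, all of this loss already occurs for Markov noise. We have not treated vector systems or found the exact criterion for irregular tails. We have also not shown that the closed loop has an invariant probability measure or is asymptotically mean stationary, which are the stability notions studied in \cite{Yuksel}.

\appendix

\section{Prefix codes and countable Markov chains}

\begin{theorem}\label{kraft} \cite[Theorem 5.3.1]{CoverThomas}
For a random variable with finitely many values, the expected length of any $M$-ary prefix code is at least its entropy in base $M$.
\end{theorem}

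\begin{theorem}\label{kendall} \cite[Chapters 10 and 15]{MeynTweedie}
Consider an irreducible aperiodic Markov chain on a countable set. Suppose that the return time $\tau$ to a state $o$ satisfies $E_o[z^\tau]<\infty$ for some $z>1$. Then the chain has a unique invariant probability measure, given by
\[
\mu(y)=\frac{1}{E_o[\tau]}\,E_o\Big[\sum_{t=0}^{\tau-1}1_{\{Y_t=y\}}\Big].
\]
Moreover, it is geometrically ergodic: there is $\varrho<1$ such that $\|P^t(y,\cdot)-\mu\|_{TV}\le C(y)\varrho^t$ for all $y$ and $t$, with $C(y)<\infty$.
\end{theorem}

\end{document}
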